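# Learning without generalisation in many-colour Ashkin–Teller perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many examples are needed to learn an Ashkin–Teller perceptron with many colours. The network has $K-1$ binary outputs, coupled in pairs, and is trained on $\alpha N$ random examples, where $N\to\infty$ is the number of input sites. Its couplings are learnt at $\alpha$ of order $K$. The on-line Hebb rule achieves this order and no algorithm improves on it. Generalisation comes much later. As long as $\alpha\ll K^2/\ln^5K$, no algorithm, whatever its computing power, predicts even one output better than a coin. For $\alpha\gg K^2\ln^5K$ the Hebb rule predicts all outputs at once. The optimal generalisation error is of order $\min(1,K^2/\alpha)$, uniformly in $K$ and $\alpha$. The delay is caused by disorder chaos.

## 1. Introduction

The statistical mechanics of learning describes a student by its overlap with the teacher. In the familiar solvable models the student generalises well once this overlap is close to one [1, 2, 3]. Phases without generalisation are known, for example in the parity machine [4], but there the overlap vanishes too.

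Bollé and Kozłowski asked how learning is affected when the outputs of several perceptrons interact [5]. Their Ashkin–Teller (AT) perceptron has two types, or colours, of neurons [6]. When student and teacher are independent AT perceptrons, they found Hebbian learning curves close to those of a simple perceptron, and they expected the same for other algorithms.

In this paper we answer their question for all algorithms and a large number of colours, coupled in pairs as in the many-colour AT model [7]. The resemblance to the simple perceptron then breaks down. Throughout the range

$$K\ll\alpha\ll K^2/\ln^5K$$

the Hebbian student has overlap tending to one with every coupling vector of the teacher, and yet every student is at chance level on every output. Up to logarithms, predicting a single bit takes as many examples as the whole network has parameters. This holds although the teacher is noiseless and each example reveals $K-1$ bits.

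The network is a linear predictor with structured output. For such predictors the number of parameters is known to bound the number of examples needed [8]. Minimax lower bounds allow a worst-case input distribution [9], and the classical $1/\alpha$ laws describe the tail of the learning curve of a fixed machine [10]. Neither says when an individual output first becomes predictable from uniformly random inputs.

The starting point is that the output of the network is the ground state of a Sherrington–Kirkpatrick (SK) model whose bonds are the local fields. An imperfect student therefore suffers from disorder chaos [11]. This alone does not limit an optimal student, because outputs that are sensitive to the couplings are also informative about them. The main step is to show that, at the precision where chaos ends, an example carries only a polylogarithmic amount of new information. A transport inequality turns this into a bound for all algorithms.

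Two properties of the SK ground state serve as tools. The first is a bound on the density of small avalanches, whose power law was obtained by the replica method in [12]. The second is chaos for perturbations of variance $\gg1/K$, the scale predicted in [13, 14]. Chaos has been proved for much larger perturbations [15, 16], and at this scale for pure spherical models [17, 18]. These statements do not cover our needs, so both tools are proved here.

Section 2 defines the model. Section 3 relates the generalisation error to the angle between student and teacher. Section 4 finds this angle for Hebbian learning and bounds the performance of any student. The main theorem is in section 5, and section 6 contains conclusions. The two tools are proved in the appendices.

## 2. The model and the learning scenario

There are $K-1$ colours, with inputs $s^a_i=\pm1$, $i=1,\dots,N$, and outputs $\sigma_a=\pm1$. We add a dummy colour with $s^K_i=\sigma_K=1$. Each of the $d=K(K-1)/2$ pairs $e=ab$ has a coupling vector $\mathbf J^e\in\mathbb R^N$ and a local field

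$$h_e=\frac{\mathbf J^e\cdot\boldsymbol\psi^e}{|\mathbf J^e|},\qquad \psi^{ab}_i=s^a_is^b_i .$$

The output $\sigma(h)$ maximises

$$\sum_{a<b}h_{ab}\,\sigma_a\sigma_b , \tag{1}$$

with ties broken by a fixed rule. We write $y_{ab}=\sigma_a\sigma_b$, so that $\sigma_a=y_{aK}$. For $K=3$ this is the AT perceptron with equal strengths: equations (4)–(6) of [5] say that none of the three possible flips increases (1).

We use scenario I of [5]. The teacher's couplings are independent standard Gaussians, and all inputs are independent and uniform. The data $\mathcal D$ consist of $n=\lfloor\alpha N\rfloor$ inputs and the teacher's outputs. A *student* is any measurable, possibly randomised, rule that forms a guess $\hat\sigma$ from $\mathcal D$ and a new input. Its errors, averaged over all randomness, are

$$\varepsilon_g=\mathbb P(\hat\sigma\ne\sigma),\qquad \varepsilon_1=\frac1{K-1}\sum_{a<K}\mathbb P(\hat\sigma_a\neq\sigma_a).$$

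Their infima over students are $\varepsilon_g^{\rm opt}$ and $\varepsilon_1^{\rm opt}$. The *Hebbian student* is a network (1) which starts from zero couplings and, after each example, adds $y_e\boldsymbol\psi^e/N$ to its $e$th coupling vector, with $y_e$ taken from the teacher.

The limit $N\to\infty$ is always taken first. Lower bounds refer to the lower limit and upper bounds to the upper limit. The letters $c,C$ denote positive absolute constants, $\asymp$ means equality up to such constants, and $K$ exceeds an absolute constant.

Call a random family of couplings *spread* if $\max_{e,i}|J^e_i|/|\mathbf J^e|\to0$ in probability. Different sites are independent and $\mathbb E\,\psi^e_i\psi^{e'}_i=\delta_{ee'}$. The central limit theorem therefore gives the following fact.

**(G)** Conditionally on two spread families, their fields $(h_e,h'_e)$ on a new input are asymptotically independent pairs of standard Gaussians with correlations $\cos\phi_e$. Here $\phi_e$ is the angle between the two $e$th coupling vectors.

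The discontinuities of $y$ lie in finitely many hyperplanes, so (G) also applies to the outputs. By compactness it is uniform in the angles.

## 3. Generalisation error

### 3.1. Cells and walls

Let $g\in\mathbb R^d$ have the standard Gaussian law $\gamma$, and let $M(g)=\sum_eg_ey_e(g)$ be the maximum of (1). The map $y$ divides $\mathbb R^d$ into $2^{K-1}$ convex cones, called *cells*. The gauge transformations $g_{ab}\to\tau_a\tau_bg_{ab}$, $\tau_a=\pm1$, permute the cells transitively.

Across a wall between two cells, $y$ changes sign on a cut $\partial B$, the set of pairs with exactly one colour in $B$. We label each cut by one set $B$ with $1\le|B|\le K/2$. Let $\nu_B$ be $2|\partial B|^{-1/2}$ times the Gaussian surface measure on the walls of type $B$. Its mass $|\nu_B|$ depends only on $|B|$.

On such a wall the inward normal of a cell has components $y_e|\partial B|^{-1/2}$ for $e\in\partial B$, and zero otherwise. The divergence theorem in each cell gives

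$$\sum_{B:\,e\in\partial B}\int\chi\,\mathrm d\nu_B=\mathbb E\big[y_e(g_e\chi-\partial_e\chi)\big]. \tag{2}$$

Here $\chi$ is bounded and Lipschitz in each cell, and its value on a wall is the mean of its two boundary values.

Two numbers govern the learning curves:

$$\omega=\mathbb E\,g_ey_e=\sum_{B:\,e\in\partial B}|\nu_B|,\qquad S=\sum_B|\partial B|^{1/2}|\nu_B| .$$

Thus $S$ is the Gaussian perimeter of a cell divided by its Gaussian volume, and $\omega=\mathbb EM/d$.

The Gaussian maximal inequality gives $\mathbb EM\le(2d(K-1)\ln2)^{1/2}$. Choosing the spins greedily gives $\mathbb EM\ge\sqrt{2/\pi}\sum_{k<K}\sqrt k$. Since $\sum_B|\partial B||\nu_B|=d\omega$ and $|\partial B|\le K^2/4$, we obtain

$$cK^{-1/2}\le\omega\le2K^{-1/2},\qquad S\ge c\sqrt K . \tag{3}$$

### 3.2. The error as a function of the angle

Let $(g_e,g_e')$ be independent standard Gaussian pairs with correlations $\cos\phi_e$, and put $\bar\phi^2=d^{-1}\sum_e\phi_e^2$. When all angles equal $\phi\in[0,\pi/2]$, write

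$$\mathcal E_g(\phi)=\mathbb P\big(y(g)\ne y(g')\big),\qquad\mathcal E_1(\phi)=\mathbb P\big(y_e(g)\ne y_e(g')\big).$$

**Lemma 1.** *For arbitrary angles and every $e$,*

$$\mathbb P\big(y_e(g)\ne y_e(g')\big)\le\sqrt K\,\bar\phi,\qquad \mathbb P\big(y(g)\ne y(g')\big)\le S\bar\phi .$$

*Moreover, $\mathcal E_g(\phi)\asymp\min(1,S\phi)$.*

*Proof.* We use Pisier's rotation [19]. Join $g$ to $g'$ by $g_e\cos(u\phi_e)+z_e\sin(u\phi_e)$, $0\le u\le1$, with $z$ an independent standard Gaussian vector. At each $u$ the position is standard Gaussian and independent of the velocity. Hence, for smooth $f$,

$$\mathbb E|f(g)-f(g')|\le\sqrt{2/\pi}\;\mathbb E\Big(\sum_e\phi_e^2(\partial_ef)^2\Big)^{1/2}.$$

By mollification this applies to $y_e/2$ and to half the indicator of each cell. In both cases the walls of type $B$ contribute

$$(2\pi)^{-1/2}|\nu_B|\Big(\sum_{e'\in\partial B}\phi_{e'}^2\Big)^{1/2}.$$

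The sum over cuts containing $e$ is at most $(2\pi)^{-1/2}\omega\sqrt d\,\bar\phi\le\sqrt K\bar\phi$. The sum over all cuts is at most $S\bar\phi$, by Jensen's inequality among the cuts of each size.

For the lower bound, consider the Gaussian volume of the points of a cell at distance at least $r$ from its boundary. By Prékopa's theorem it is log-concave in $r$, and its logarithmic derivative at zero is $-S$. So $g$ is within distance $\phi$ of a wall of its cell with probability at least $1-\mathrm e^{-S\phi}$. Since $\phi\cos\phi\le\sin\phi$, the point $g'$ is then outside the cell whenever the outward normal component of $z$ exceeds one. ∎

### 3.3. Two properties of the ground state

**Proposition 2.** *For $1\le m\le K$,*

$$\sum_{|B|\le m}|B|\,|\nu_B|\le C\sqrt m\,\ln^{3/2}(\mathrm eK/m). \tag{4}$$

*Consequently $S^2\le CK\ln^5K$.*

**Proposition 3.** *If $\phi\le\pi/2$ and $K\phi^2\to\infty$, then $\mathcal E_1(\phi)\to1/2$.*

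The proofs are in appendices A and B. By Proposition 3, $\mathcal E_1(\phi)\ge1/4$ for $\phi\ge C/\sqrt K$. The rotation above shows that $\mathcal E_1$ is subadditive. Together with Lemma 1 this gives

$$\mathcal E_1(\phi)\asymp\min(1,\sqrt K\phi). \tag{5}$$

## 4. Order parameters and their evolution

### 4.1. The Hebbian student

Condition on the teacher, with unit vectors $\hat{\mathbf J}^e$, and let $\mathbf v=\mathbb E[y_e\boldsymbol\psi^e]$. For smooth compactly supported $f$, Taylor expansion in the inputs at site $i$ gives

$$\mathbb E[f(h)\psi^e_i]=\hat J^e_i\,\mathbb E\,\partial_ef(h)+O\Big(\sum_{e'}(\hat J_i^{e'})^2\Big).$$

The vector of remainders tends to zero in norm, and $\mathbb E\,\partial_ef(h)\to\mathbb E\,g_ef(g)$. By Bessel's inequality, replacing $y_e$ by $f$ moves $\mathbf v$ by at most $\|y_e(h)-f(h)\|_2$. Approximating $y_e$ in $L^2(\gamma)$, we get $|\mathbf v-\omega\hat{\mathbf J}^e|\to0$.

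The vectors $y_e\boldsymbol\psi^e$ of different examples are independent. They have squared length $N$, and their second-moment matrix is the identity. Write the student's vector as $(n/N)\mathbf v+\mathbf w$. Chebyshev's inequality gives $\mathbf w\cdot\hat{\mathbf J}^e\to0$ and $|\mathbf w|^2\to\alpha$, and Hoeffding's inequality gives $\max_i|w_i|\to0$.

The student is therefore spread, and all its angles with the teacher converge to one value $\phi$, with

$$\tan\phi=\frac1{\omega\sqrt\alpha},\qquad\varepsilon_g^{\rm Hebb}=\mathcal E_g(\phi),\qquad\varepsilon_1^{\rm Hebb}=\mathcal E_1(\phi). \tag{6}$$

The first relation has the same form as the overlap found for two colours in [5].

### 4.2. The information in one example

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Let $H(t)$ be the conditional entropy of $y(g)$ given a Gaussian copy $\tilde g$ whose correlation with $g$ is $\mathrm e^{-t}$. The following bound uses only that the cells are convex and congruent.

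**Lemma 4.** $H(t)\le S^2t+5S\sqrt t$.

*Proof.* Fix a cell $\mathcal C$ and write $P_t\mathbf 1_{\mathcal C}=\mathrm e^{-V}$. Then $\varpi=2^{K-1}\mathrm e^{-V}\gamma$ is a probability measure and $H(t)=\int V\,\mathrm d\varpi$. Put $R=|\nabla V|$. De Bruijn's identity and the relation $\nabla P_t=\mathrm e^{-t}P_t\nabla$ give

$$H'(t)=\int R^2\,\mathrm d\varpi,\qquad\int R\,\mathrm d\varpi=2^{K-1}\,\mathbb E|\nabla P_t\mathbf 1_{\mathcal C}|\le S .$$

By Prékopa's theorem $V$ is convex. Its Hessian is $(\mathrm e^{2t}-1)^{-1}$ times the identity minus a covariance matrix. Hence $0\preceq\nabla^2V\preceq1/(2t)$.

Apply the Brascamp–Lieb inequality [20] to $f=(R-t^{-1/2})_+$. The gradient of $f$ is $\nabla^2V$ applied to a unit vector where $R>t^{-1/2}$, and vanishes elsewhere. So

$$\operatorname{Var}_\varpi f\le\int\nabla f\cdot(1+\nabla^2V)^{-1}\nabla f\,\mathrm d\varpi\le\frac{\varpi(R>t^{-1/2})}{2t}\le\frac S{2\sqrt t}.$$

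Since $\int f\,\mathrm d\varpi\le S$ and $R^2\le f^2+2Rt^{-1/2}$, we find $H'(t)\le S^2+5S/(2\sqrt t)$. Integrate from $H(0+)=0$. ∎

### 4.3. Arbitrary students

Define $\phi_t$ by $\cos\phi_t=\mathrm e^{-2t}$, so that $\phi_t\asymp\sqrt t$ for $t\le1$.

**Proposition 5.** *Let $t>0$ and $\delta=\pi\big(t\alpha H(t)/d\big)^{1/2}$. For every student and every $a<K$,*

$$\mathbb P(\hat\sigma_a\ne\sigma_a)\ge\tfrac12\Big(1-\sqrt{1-2\mathcal E_1(\phi_t)}\Big)-\sqrt K\,\delta , \tag{7}$$

$$\varepsilon_g\ge\tfrac12\mathcal E_g(\phi_t)-S\delta . \tag{8}$$

*Proof.* Let $\mathbf J$ collect all the teacher's couplings. Give the student the additional hint

$$\tilde{\mathbf J}=\mathrm e^{-t}\mathbf J+(1-\mathrm e^{-2t})^{1/2}\mathbf Z,$$

where $\mathbf Z$ is independent standard Gaussian noise. Let $\tilde h$ be its fields. The inputs are independent of $(\mathbf J,\tilde{\mathbf J})$, so

$$I(\mathbf J;\mathcal D\mid\tilde{\mathbf J})\le n\,H\big(y(h)\mid\tilde h\big)\le\alpha N\big(H(t)+o(1)\big).$$

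For the last step, bound the entropy by the cross-entropy with the conditional law of $y(g)$ given $\tilde g$, mixed with a fraction $\epsilon$ of the uniform law. The logarithm of this mixture is bounded and continuous. Apply (G) and let $\epsilon\to0$.

Given $\tilde{\mathbf J}$, the law of $\mathbf J$ is Gaussian with variance at most $2t$ in each coordinate. Talagrand's inequality [21] states that $W_2^2\le2v\,\mathrm{KL}$ relative to an isotropic Gaussian of variance $v$. Apply it to the law of $\mathbf J$ given $(\tilde{\mathbf J},\mathcal D)$. It yields a second teacher $\mathbf J'$ whose law given $(\tilde{\mathbf J},\mathcal D)$ is that Gaussian, and which satisfies

$$\mathbb E|\mathbf J-\mathbf J'|^2\le4t\alpha N\big(H(t)+o(1)\big).$$

Thus $\mathbf J'$ is close to the true teacher, but given the hint it is independent of the data.

Both teachers are standard Gaussian, so they are spread and their vectors have length $\sqrt N(1+o(1))$. An angle is at most $\pi/2$ times its chord. The angles between the two teachers therefore satisfy $\mathbb E\bar\phi^2\le\delta^2+o(1)$. By (G) and Lemma 1, on a new input they disagree on output $a$ with probability at most $\sqrt K\delta$. They disagree on some output with probability at most $S\delta$.

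It remains to compare the student with $\mathbf J'$. Let $\mathbf J''$ be an independent copy of $\mathbf J'$ given $(\tilde{\mathbf J},\mathcal D)$. Their angles tend to $\phi_t$. Given everything the student sees, their outputs $\sigma',\sigma''$ are independent and identically distributed. By the Cauchy–Schwarz inequality,

$$(\mathbb E\,\hat\sigma_a\sigma'_a)^2\le\mathbb E\,\sigma'_a\sigma''_a\to1-2\mathcal E_1(\phi_t).$$

Also $2\,\mathbb P(\hat\sigma\ne\sigma')\ge\mathbb P(\sigma'\ne\sigma'')\to\mathcal E_g(\phi_t)$. These two bounds give (7) and (8). ∎

## 5. Results

**Theorem.** *The following statements hold for the many-colour AT perceptron.*

*(i) Couplings. No estimator has expected overlap with the teacher, averaged over the pairs $e$, greater than $2\sqrt{\alpha/K}$. All overlaps of the Hebbian student equal $\cos\phi$, where $\tan\phi\asymp\sqrt{K/\alpha}$.*

*(ii) Absence of generalisation. If $K\to\infty$ and $\alpha\ln^5K/K^2\to0$, then every student errs on each output with probability at least $\frac12-o(1)$.*

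*(iii) Optimal learning curves. For all $\alpha>0$,*

$$\varepsilon_g^{\rm opt}\asymp\min\Big(1,\frac{K^2}\alpha\Big),\qquad c\min\Big(1,\frac{K^2}{\alpha\ln^5K}\Big)\le\varepsilon_1^{\rm opt}\le\frac12\min\Big(1,\frac{K^2}{\alpha}\Big).$$

*(iv) Hebbian learning curves. For all $\alpha>0$,*

$$\varepsilon_1^{\rm Hebb}\asymp\min\Big(1,\frac K{\sqrt\alpha}\Big),\qquad\varepsilon_g^{\rm Hebb}\le C\,\frac{K\ln^{5/2}K}{\sqrt\alpha}.$$

*Moreover, $\varepsilon_1^{\rm Hebb}\to\frac12$ if $K\to\infty$ and $\alpha/K^2\to0$.*

*Proof.* (i) The outputs in $\mathcal D$ contain at most $n(K-1)$ bits. Talagrand's inequality gives

$$\mathbb E\big|\mathbb E[\mathbf J\mid\mathcal D]\big|^2\le2I(\mathbf J;\mathcal D)\le2n(K-1)\ln2 .$$

By Cauchy–Schwarz the mean overlap is at most $(2\alpha(K-1)\ln2/d)^{1/2}\le2\sqrt{\alpha/K}$. The second claim follows from (3) and (6).

(ii) Put $\beta=\alpha\ln^5K/K^2$ and $t=L/K$. Proposition 2 and Lemma 4 give

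$$H(t)\le C(L+\sqrt L)\ln^5K,\qquad K\delta^2\le C\beta L(L+\sqrt L). \tag{9}$$

Take $L=\min(\beta^{-1/4},K)$. Then $K\delta^2\to0$ and $K\phi_t^2\to\infty$. The claim follows from (7) and Proposition 3.

(iii) For $L\le1$, equations (5), (7) and (9) give

$$\varepsilon_1^{\rm opt}\ge\sqrt L\,\Big(c-C(\beta\sqrt L)^{1/2}\Big).$$

Choose $\sqrt L=\min(1,c'/\beta)$ with $c'$ small. Next take $t=(x/S)^2$ with $x\le1$, so that $H(t)\le6x$. Lemma 1 and (8) give

$$\varepsilon_g^{\rm opt}\ge x\,\Big(c-C(\alpha x/d)^{1/2}\Big).$$

Choose $x=\min(1,c'd/\alpha)$. This proves both lower bounds.

The upper bound is the compression argument of [8], which we recall. The score (1) has the form $\mathbf w\cdot\Psi(s,\sigma)$ in dimension $dN$, and almost surely the teacher has no ties. Take the convex hull of all vectors $\Psi(s,\sigma)-\Psi(s,\tau)$, where $(s,\sigma)$ is an example and $\tau\ne\sigma$. Its point of least norm is nonzero and, used as $\mathbf w$, reproduces every example.

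This point lies in a supporting hyperplane, so by Carathéodory's theorem it is a convex combination of at most $dN$ of the vectors. Among $n+1$ examples, all but at most $dN$ are therefore predicted correctly from the other $n$. By exchangeability $\varepsilon_g^{\rm opt}\le d/\alpha$. Finally, $\varepsilon_1\le\varepsilon_g$, and random guessing has $\varepsilon_1=1/2$.

(iv) Insert (3) and (6) into (5), Lemma 1 and Propositions 2 and 3. ∎

## 6. Conclusions

Coupling many perceptrons separates learning from generalisation. The couplings are found at $\alpha\asymp K$, while the outputs become predictable only at $\alpha=K^{2+o(1)}$. For uncoupled perceptrons both happen at $\alpha$ of order one.

On the scale $\alpha=K^x$ the transition is all or nothing. For $x<2$ no student predicts any output, and for $x>2$ the Hebbian student predicts them all. The simplest on-line rule thus attains both optimal exponents, and it never has to compute a ground state during training. Beyond the transition it is suboptimal in the usual way, with an error decaying as $\alpha^{-1/2}$ instead of $\alpha^{-1}$.

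For $1<x<2$ the Hebbian guess is nearly optimal by the teacher's own score. Indeed, $\mathbb E\sum_eg_ey_e(g')=\cos\phi\;\mathbb EM$ and $\cos\phi\to1$. The guess is nevertheless asymptotically uncorrelated with the teacher's answer.

The optimal single-output threshold has been located only between $K^2/\ln^5K$ and $K^2$. The avalanche law of [12] suggests that each dyadic size contributes equally to $H(1/K)$, which would place it at $K^2/\ln K$. We have not proved this. Unequal interaction strengths, and limits in which $K$ grows with $N$, also remain open.

## Appendix A. The density of walls

We prove Proposition 2. Put $\ell(x)=\ln(\mathrm eK/x)$. For a colour $a$ and a set $U$ of colours, define

$$f_a=\sum_{b\ne a}g_{ab}y_{ab},\qquad G(U)=\sum_{e\subset U}g_ey_e,\qquad\Gamma(U)=\max_{\tau}\Big|\sum_{ab\subset U}g_{ab}\tau_a\tau_b\Big| .$$

Optimality of the ground state says

$$\sum_{a\in U}f_a-2G(U)=\sum_{e\in\partial U}g_ey_e\ge0, \tag{A.1}$$

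with equality on a wall of type $U$. In particular $f_a\ge0$. The function $\Gamma$ increases with $U$, as one sees by averaging over the added signs. A union bound gives

$$\mathbb P(\Gamma(U)>x)\le2^{|U|}\exp(-x^2/|U|^2). \tag{A.2}$$

### A.1. The number of soft spins

Let $\mathcal N(\theta)$ count the colours with $f_a\le\theta$. We use a quantitative form of the stability argument of Palmer and Pond [22] to show that

$$\mathbb E\,\mathcal N(\theta)\le C\theta^2\ell(\theta^2),\qquad1\le\theta^2\le K. \tag{A.3}$$

Set $k=\lceil65\theta^2\rceil$, $j=\lceil C_1\ell(\theta^2)\rceil$ and $r=jk$. We may assume $2r\le K$. Consider the following two properties.

(a) Every set $U$ of at most $r$ colours has $\Gamma(U)\le j^2k^{3/2}/16$.

(b) For all disjoint $r$-sets $U,U'$, all signs $\tau$, and all partitions of $U$ into $k$-sets $U_1,\dots,U_j$,

$$\sum_{i=1}^j\sum_{b\in U'}\Big(\sum_{a\in U_i}g_{ab}\tau_a\tau_b\Big)_+\ge\frac{jr\sqrt k}4 .$$

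By (A.2), property (a) fails with probability at most $(2\mathrm eK/r)^r\mathrm e^{-jr/256}$. The sum in (b) has $jr$ independent terms of mean $\sqrt{k/2\pi}$. By Gaussian concentration, (b) fails with probability at most $(2\mathrm eK/r)^{2r}j^r\mathrm e^{-jr/100}$. For large $C_1$ the total is at most $\mathrm e^{-r}\le1/K$.

Suppose that (a) and (b) hold and that $\mathcal N(\theta)\ge2r$. Choose $U,U'$ among these soft colours. Let $D$ be a uniformly random $k$-subset of $U$. Form $D'$ by keeping, independently with probability $1/j$, each $b\in U'$ with $\sum_{a\in D}g_{ab}y_{ab}>0$.

Averaging (b) over partitions shows that the bonds between $D$ and $D'$ contribute at least $k^{3/2}/4$ to the mean of $G(D\cup D')$. By (a), the bonds inside $D$ and those inside $D'$ contribute at least $-k^{3/2}/16$ each. The mean size of $D\cup D'$ is at most $2k$. So (A.1) gives $k^{3/2}/4\le2k\theta$, which contradicts the choice of $k$. Hence $\mathbb E\,\mathcal N(\theta)\le2r+1$, proving (A.3).

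### A.2. The flux through the walls

Put $\theta=C_2\sqrt{m\ell(m)}$. If $\theta^2>K$, then (4) follows from $\sum_B|B||\nu_B|\le2d\omega/K\le2\sqrt K$.

Otherwise apply (2) with $\chi_a=(1-f_a/\theta)_+$ and $e=ab$, and sum over all $a$ and $b\ne a$. Every wall term is nonnegative, and $K-|B|\ge K/2$. Therefore

$$\frac K2\sum_{|B|\le m}\int\sum_{a\in B}\chi_a\,\mathrm d\nu_B\le\Big(\theta+\frac K\theta\Big)\mathbb E\,\mathcal N(\theta)\le CK\theta\,\ell(m). \tag{A.4}$$

On both sides of a wall of type $B$, equality in (A.1) gives $\sum_{a\in B}\chi_a\ge|B|-2\Gamma(B)/\theta$. This is at least $|B|/2$ outside the open set $\Omega_B=\{\Gamma(B)>|B|\theta/4\}$.

The set $\Omega_B$ does not involve $g_e$ for $e\in\partial B$. Applying (2) to Lipschitz approximations of its indicator gives $\nu_B(\Omega_B)\le\mathbb P(\Omega_B)$. By (A.2), for large $C_2$,

$$\sum_{|B|\le m}|B|\,\nu_B(\Omega_B)\le m(2\mathrm eK/m)^m\mathrm e^{-\theta^2/16}\le1 .$$

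Together with (A.4) this proves (4). Finally $S\le\sqrt K\sum_B|B|^{1/2}|\nu_B|$. By (4), each dyadic range of $|B|$ contributes at most $C\ln^{3/2}K$ to the last sum. ∎

## Appendix B. Chaos at small angles

We prove Proposition 3. We show that a part of the ground state which survived the perturbation would have exactly its replica-symmetric energy, and that this energy is unattainable. The first step is in the spirit of Pastur and Shcherbina [23].

Regard $g$ as a symmetric matrix with zero diagonal. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the Frobenius norm and product. We write $Y\approx Y'$ if the expected norm of $Y-Y'$ tends to zero as $K\to\infty$. Define

$$X=\sigma\sigma^{\mathsf T}/K,\qquad Q(t)=\mathbb E\|P_tX\|^2=K^{-1}+(1-K^{-1})\big(1-2\mathcal E_1(\phi_t)\big).$$

The function $Q$ is nonincreasing, with values in $[0,1]$. We must show that $Q(t_K)\to0$ when $Kt_K\to\infty$.

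Choose integers $L\to\infty$ with $L^{L+1}\le\min(Kt_K,\sqrt K)$. Among the times $L^i/K$, $1\le i\le L+1$, there are two consecutive ones $t_0<t$ with

$$Q(t_0)-Q(t)\le1/L,\qquad t_0/t=1/L,\qquad t\to0,\qquad Kt\to\infty .$$

Put $A=P_tX(g)$ and $\kappa=\|A\|$. The matrix $A$ is positive semidefinite with diagonal entries $1/K$. Since $t\le t_K$, it suffices to prove that $\kappa\approx0$.

### B.1. The matrix $A$ has nearly rank one

On symmetric matrices, $\mathcal M(G)=\max_\tau\tau^{\mathsf T}G\tau/K$ is convex and 1-Lipschitz. Its gradient is $X(G)$, which ignores the diagonal of $G$.

Run the Ornstein–Uhlenbeck process from $g$ for time $t-t_0$ to reach $g'$, and then for time $t_0$ to reach $g''$. By the martingale property,

$$\mathbb E\|P_{t_0}X(g')-A\|^2=Q(t_0)-Q(t)\le1/L .$$

Let $\Theta=\Theta(g)$ be symmetric with $\|\Theta\|\le1$. Convexity gives

$$\langle X(g''),\Theta\rangle\le\frac{\mathcal M(g''+\sqrt t\,\Theta)-\mathcal M(g'')}{\sqrt t}\le\langle X(g''+\sqrt t\,\Theta),\Theta\rangle .$$

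Given $(g,g')$, the middle term has variance at most $16t_0/t$ by the Poincaré inequality. Its conditional mean is at most $\langle P_{t_0}X(g'+\mathrm e^{t_0}\sqrt t\,\Theta),\Theta\rangle$. Given $g$, this shift of $g'$ has a likelihood ratio of $L^2$ norm at most $2$. By Cauchy–Schwarz,

$$\mathbb E\langle X(g'')-A,\Theta\rangle_+\le6L^{-1/2}.$$

The same holds for $-\Theta$.

Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $A$, with orthonormal eigenvectors $u,u'$. Take $\Theta$ to be $uu^{\mathsf T}$, $u'u'^{\mathsf T}$ and the symmetric part of $uu'^{\mathsf T}$. The projections of $\sigma(g'')/\sqrt K$ on $u$ and $u'$ then have squares $\approx\lambda_1$ and $\approx\lambda_2$, and product $\approx0$. Hence $\lambda_2\approx0$. Since $\operatorname{Tr}A=1$, we have $\|A-\lambda_1uu^{\mathsf T}\|^2\le\lambda_2$, and so

$$A\approx\kappa\,uu^{\mathsf T}. \tag{B.1}$$

### B.2. The cavity field

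Let $\mathbb E_a$ average over row $a$ of $g$. A Hermite monomial of degree $k$ involves at most $2k$ rows. Therefore

$$\sum_a\mathbb E\|A-\mathbb E_aA\|^2\le\sup_k2k\,\mathrm e^{-2kt}\le1/t .$$

Let $A^a$ be $\mathbb E_aA$ with its $(a,a)$ entry set to zero. By gauge symmetry its whole row $a$ vanishes. Put $\eta_a=\|A-A^a\|\le2$. Permutation symmetry and $Kt\to\infty$ give $\mathbb E\eta_a^2\to0$.

Let $(\bar\lambda,\bar u)$ be a top eigenpair of $A^1$, which does not depend on row 1. By (B.1) and Weyl's inequality,

$$A\approx A^1\approx\bar\lambda\,\bar u\bar u^{\mathsf T},\qquad\bar\lambda\approx\kappa . \tag{B.2}$$

Writing $A_{\cdot a}$ for the columns of $A$, define

$$x=\sqrt KA_{\cdot1},\qquad p=\bar u\cdot x,\qquad z=\sum_bg_{1b}\bar u_b,\qquad r_a=\sqrt K\,|A_{\cdot a}|\in[0,1].$$

Under $\mathbb E_1$ the cavity field $z$ is standard Gaussian. Let $\mu$ be the empirical law of the $r_a$. Its second moment is $\kappa^2$.

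For any law $\mu$ on $[0,1]$, let $\varphi_\mu$ be the odd nondecreasing function for which $|\varphi_\mu(z)|$ has law $\mu$, and put $\mathcal T(\mu)=\mathbb E[z\varphi_\mu(z)]$. The functional $\mathcal T$ is 1-Lipschitz for the distance $W_2$. We claim that

$$\mathbb E[\bar\lambda zp]=\mathbb E[\kappa\,\mathcal T(\mu)]+o(1). \tag{B.3}$$

By (B.1), $A^2\approx\kappa A$. Permutation symmetry then gives $Ax\approx\kappa x$. Put $\delta_1^2=\mathbb E_1|x-p\bar u|^2\le1$. It follows from (B.2) that $\bar\lambda\delta_1\approx0$.

As a function of row 1, $W=\frac12\sqrt K\,\mathrm e^tP_t\mathcal M$ is even and convex, with gradient $(x_b)_{b\ne1}$. Thus $\partial_zW=p$. Let $\Phi(z)$ be the average of $W$ over the components of the row orthogonal to $\bar u$. It is even and convex, with $|\Phi'|\le1$. The Poincaré inequality in those components gives $\mathbb E_1(W-\Phi)^2\le\delta_1^2$.

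For $0<\xi\le1$, convexity in $z$ gives

$$|p-\Phi'(z)|\le\Phi'(z+\xi)-\Phi'(z-\xi)+\xi^{-1}\sum_{i=-1}^1|W-\Phi|(z+i\xi).$$

The mean of the right side is at most $C(\xi+\delta_1/\xi)$. Hence $\mathbb E_1|p-\Phi'(z)|\le C\sqrt{\delta_1}$. Since $r_1=|x|$, a bound of the same form holds for $r_1-|\Phi'(z)|$. Let $\mu_1$ be the law of $r_1$ under $\mathbb E_1$. As $\Phi'$ is odd and nondecreasing,

$$\mathbb E_1[zp]=\mathbb E_1[z\Phi'(z)]=\mathcal T(\mu_1)+O(\delta_1^{1/4}).$$

It remains to replace $\mu_1$ by $\mu$. Let $f$ be Lipschitz and $Y_a=f(r_a)$. The map $A\mapsto K^{-1/2}(r_a)_a$ is 1-Lipschitz, and resampling row 2 changes $A$ by $o(1)$. By symmetry $Y_1\approx\mathbb E_2Y_1$. Therefore

$$\mathbb E_1Y_1\approx\mathbb E_1\mathbb E_2Y_1=\mathbb E_1\mathbb E_2Y_2\approx\mathbb E_2Y_2 .$$

The variables $Z_a=Y_a-\mathbb E_aY_a$ satisfy $Z_1\approx\mathbb E_2Z_1$ and $\mathbb E_2Z_2=0$, so $\mathbb EZ_1Z_2\to0$. It follows that $K^{-1}\sum_aY_a\approx\mathbb E_1Y_1$, that is, $\int f\,\mathrm d\mu\approx\int f\,\mathrm d\mu_1$. The set of laws on $[0,1]$ is compact, so $\mathcal T(\mu)\approx\mathcal T(\mu_1)$. This proves (B.3).

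### B.3. The energy

Let $T_a=(\partial_{ab}A_{ab'})_{b,b'\ne a}$, padded with zeros. It is the Hessian of $W/\sqrt K$ in row $a$, and so is positive semidefinite. Gaussian integration by parts gives

$$\mathbb E\operatorname{Tr}(gA^2)=2\sum_a\mathbb E\operatorname{Tr}(T_aA).$$

Replacing $A$ by $A^a$ in the $a$th term changes the sum by at most $\Xi=\sum_a\mathbb E[\eta_a\operatorname{Tr}T_a]$. We show that $\Xi=o(\sqrt K)$.

We have $\operatorname{Tr}T_a=K^{-1}\sum_b\partial_{ab}P_ty_{ab}$. By (2) and the self-adjointness of $P_t$,

$$\mathbb E[\eta_a\,\partial_eP_ty_e]=\mathrm e^{-t}\sum_{B:\,e\in\partial B}\int P_t\eta_a\,\mathrm d\nu_B .$$

With $\bar\eta=K^{-1}\sum_aP_t\eta_a$, this yields

$$\Xi\le\sum_B\int\min(4|B|,K\bar\eta)\,\mathrm d\nu_B .$$

By (4), the sets with $|B|\le\epsilon K$ contribute at most $C\sqrt{\epsilon K}\ln^{3/2}(\mathrm e/\epsilon)$. The other sets have $|\partial B|\ge\epsilon K^2/2$. By (2), summed over $e$, they contribute at most

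$$\frac2{\epsilon K}\,\mathbb E[M\bar\eta-y\cdot\nabla\bar\eta]\le\frac C{\epsilon K}\big(K^{3/2}+Kt^{-1/2}\big)\|\eta_1\|_2=o(\sqrt K).$$

Here we used $\|M\|_2\le CK^{3/2}$ and $\|\nabla P_tf\|_2\le t^{-1/2}\|f\|_2$. Letting $\epsilon\to0$ proves $\Xi=o(\sqrt K)$.

Since $A^1$ does not depend on row 1, we can now undo the integration by parts:

$$K^{-1/2}\,\mathbb E\operatorname{Tr}(gA^2)=2\,\mathbb E[g_{\cdot1}^{\mathsf T}A^1x]+o(1)=2\,\mathbb E[\bar\lambda zp]+o(1).$$

The last step uses (B.2), $|x|\le1$, and $\mathbb E_1|(A^1-\bar\lambda\bar u\bar u^{\mathsf T})g_{\cdot1}|^2=\|A^1-\bar\lambda\bar u\bar u^{\mathsf T}\|^2$.

For $m\in[-1,1]^K$, let $\kappa_m=|m|/\sqrt K$ and let $\mu_m$ be the empirical law of the $|m_a|$. Put

$$\Delta(m)=K^{-3/2}m^{\mathsf T}gm-2\kappa_m\mathcal T(\mu_m).$$

Take $m^*_a=r_a\operatorname{sgn}u_a$, with $\operatorname{sgn}0=1$. Then $\kappa_{m^*}=\kappa$ and $\mu_{m^*}=\mu$. By (B.1), the trace norm of $A^2-m^*m^{*\mathsf T}/K$ tends to zero in $L^2$. Also $\mathbb E\|g\|_{\rm op}^2\le CK$. With (B.3) we conclude that

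$$\mathbb E\,\Delta(m^*)\to0 . \tag{B.4}$$

### B.4. This energy is unattainable

We show that for each $\epsilon>0$ there is $c_\epsilon>0$ such that

$$\mathbb E\max_{m\in[-1,1]^K}\big[\Delta(m)+c_\epsilon\mathbf 1(\kappa_m\ge\epsilon)\big]\le o(1). \tag{B.5}$$

With (B.4) this gives $\mathbb P(\kappa\ge\epsilon)\to0$, which completes the proof.

Fix $m\ne0$, and let $\mathcal O$ be the orbit of $m/\kappa_m$ under signed permutations. Put

$$\varphi=\varphi_{\mu_m}/\kappa_m,\qquad\Lambda(z)=\int_0^z\varphi,\qquad\tau=\mathbb E[z\varphi(z)].$$

Then $\mathbb E\varphi^2=1$ and $|\varphi|\le1/\kappa_m$. The convex conjugate of $\Lambda$ satisfies $\Lambda^*(\varphi(z))=z\varphi(z)-\Lambda(z)$. Young's inequality therefore gives, for $v\in\mathcal O$ and $\zeta\in\mathbb R^K$,

$$\zeta\cdot v\le K\tau+\sum_a\big(\Lambda(\zeta_a)-\mathbb E\Lambda\big).$$

Let $G$ be $g$ with an independent $N(0,2)$ diagonal added. By Jensen's inequality this can only increase the expected maximum. Let $\zeta_0,\zeta$ be independent standard Gaussians. The processes

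$$\frac{v^{\mathsf T}Gv}{2\sqrt K}+\sqrt{K/2}\;\zeta_0\qquad\text{and}\qquad\zeta\cdot v$$

have equal variances. Their covariances are $K(1+q^2)/2\ge Kq$, where $q=v\cdot v'/K$. By Slepian's lemma the maximum of the first is stochastically smaller. We compare exponential moments, as in [24], and apply Jensen's inequality. For every $\beta>0$,

$$K^{-3/2}\,\mathbb E\max_{v\in\mathcal O}v^{\mathsf T}gv\le2\tau-\frac\beta2+\frac2\beta\ln\mathbb E\,\mathrm e^{\beta(\Lambda-\mathbb E\Lambda)}=2\tau-\beta\big(\tfrac12-\operatorname{Var}\Lambda\big)+O(\beta^2).$$

Letting $\beta\to0$ gives the bound $2\tau$ for every $m$.

If $\kappa_m\ge\epsilon$, the remainder is uniform for small $\beta$, because $\Lambda$ is $1/\epsilon$-Lipschitz. Since $\Lambda$ is even, its normalised Hermite coefficients $\Lambda_k$ vanish for odd $k$. They satisfy $\sum_kk\Lambda_k^2=1$ and $2\Lambda_2^2=\tau^2$. Hence

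$$\operatorname{Var}\Lambda\le\frac{1+\tau^2}4,\qquad 2-2\tau=\mathbb E(z-\varphi)^2\ge\mathbb E(|z|-1/\epsilon)_+^2>0 .$$

So $\frac12-\operatorname{Var}\Lambda$ is bounded below in terms of $\epsilon$. Choose $\beta$ small and multiply by $\kappa_m^2$. The expected maximum of $\Delta$ on the orbit of $m$ is then at most $-c_\epsilon\mathbf 1(\kappa_m\ge\epsilon)$.

To treat all orbits at once, round each $|m_a|$ up to a multiple of $1/j$, where $j=\lceil K^{1/3}\rceil$. This does not decrease $\kappa_m$, and it changes $\Delta$ by at most $C(1+\|g\|_{\rm op}/\sqrt K)/j$. At most $(K+1)^{j+1}$ orbits remain. The maximum over each is a $\sqrt{2/K}$-Lipschitz function of $(g_e)$. By Gaussian concentration, maximising over the orbits adds $O(\sqrt{j\ln K/K})$ to the expectation. This proves (B.5). ∎

## References

[1] Engel A and Van den Broeck C 2001 *Statistical Mechanics of Learning* (Cambridge University Press)

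[2] Barbier J, Krzakala F, Macris N, Miolane L and Zdeborová L 2019 *Proc. Natl Acad. Sci. USA* **116** 5451

[3] Cornacchia E, Mignacco F, Veiga R, Gerbelot C, Loureiro B and Zdeborová L 2022 Learning curves for the multi-class teacher-student perceptron, arXiv:2203.12094

[4] Hansel D, Mato G and Meunier C 1992 *Europhys. Lett.* **20** 471

[5] Bollé D and Kozłowski P 2001 On-line learning and generalisation in coupled perceptrons, arXiv:cond-mat/0111493

[6] Bollé D and Kozłowski P 2000 Optimal coloured perceptrons, arXiv:cond-mat/0004173

[7] Grest G S and Widom M 1981 *Phys. Rev. B* **24** 6508

[8] Daniely A and Shalev-Shwartz S 2014 Optimal learners for multiclass problems, *Proc. 27th Conf. on Learning Theory*

[9] Bello K, Ghoshal A and Honorio J 2019 Minimax bounds for structured prediction, arXiv:1906.00449

[10] Amari S 1993 *Neural Networks* **6** 161

[11] Bray A J and Moore M A 1987 *Phys. Rev. Lett.* **58** 57

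[12] Le Doussal P, Müller M and Wiese K J 2010 Avalanches in mean-field models and the Barkhausen noise in spin-glasses, arXiv:1007.2069

[13] Krzakala F and Bouchaud J-P 2005 Disorder chaos in spin glasses, arXiv:cond-mat/0507555

[14] Aspelmeier T 2008 *J. Phys. A* **41** 205005

[15] Chatterjee S 2009 Disorder chaos and multiple valleys in spin glasses, arXiv:0907.3381

[16] Chen W-K, Handschy M and Lerman G 2016 On the energy landscape of the mixed even $p$-spin model, arXiv:1609.04368

[17] Subag E 2017 *Invent. Math.* **210** 135

[18] El Alaoui A, Montanari A and Sellke M 2023 Shattering in pure spherical spin glasses, arXiv:2307.04659

[19] Pisier G 1986 Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* **1206** 167

[20] Brascamp H J and Lieb E H 1976 *J. Funct. Anal.* **22** 366

[21] Talagrand M 1996 *Geom. Funct. Anal.* **6** 587

[22] Palmer R G and Pond C M 1979 *J. Phys. F* **9** 1451

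[23] Pastur L A and Shcherbina M V 1991 *J. Stat. Phys.* **62** 1

[24] Stojnic M 2013 Lifting/lowering Hopfield models ground state energies, arXiv:1306.3975
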